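# The Price of Scheduling in Predictive Coreset Construction under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coreset construction, proposed by Chiu et al. for body area networks, uses a forecast to choose which of the next $n$ samples to collect, so that every skipped sample lies within distance $\delta$ of its representative. The whole window is scheduled before any of it is seen. We determine how many samples this commitment wastes in the worst case, and how quickly further polling rounds recover them. We assume i.i.d. isotropic Gaussian prediction errors of variance $\sigma^2$ and no bound on the weights. The benchmark is any fully adaptive sampler that misrepresents at most one sample in expectation, and we allow $o(1)$ more.

One round loses a factor $n^{1/2+o(1)}$. We find the exact tradeoff between this exponent and the radius: the exponent reaches zero precisely when the radius grows by $(\sqrt2-1)\sigma\sqrt{2\ln n}$. If readings stay available throughout the window, a fixed number $R$ of rounds loses a factor $n^{\Theta(1/R^4)}$, whereas the tight exponent for general stochastic covering is $1/R$. These worst cases range over all dimensions. In dimension $o(\log n)$, one round loses only $n^{o(1)}$. All bounds are asymptotic in $n$ and concern the number of samples, not running time.

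**Keywords:** active learning, coreset, adaptivity gap.

## 1 Introduction

In a wireless body area network (WBAN), every reading that the coordinator polls costs sensor energy. Chiu et al. [1] reduce this cost by selecting the training set from a forecast. They predict a window of samples, collect a small subset, and assign each skipped sample to a collected one. The distance between a sample and its representative enters their bound on the training loss.

Their algorithm schedules a window in one step. It must therefore allow for two unknown errors, that of the skipped sample and that of its representative, which puts a factor $\sqrt2$ in its guarantee. A coordinator that polls, looks, and polls again learns the second error, at the expense of another beacon. This raises two questions. *How close can any one-step schedule come to fully adaptive polling? How much does each further round help?* We answer both with lower bounds and matching samplers.

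### 1.1 Related Work

**Coreset-based active learning.** Sener and Savarese [2] bound the loss through a coverage radius when all unlabeled samples are known. Chiu et al. [1] treat noisy predictions and give sufficient conditions for achieving a radius. They do not compare the number of collected samples with the optimum. *We make this comparison for the best sampler with a given number of rounds.*

**Adaptivity in stochastic covering.** Goemans and Vondrák [3] introduced adaptivity gaps for covering, and Guha and Munagala [6] studied them for probing uncertain points in clustering. For covering $n$ elements by independent random sets in a fixed number $R$ of rounds, Agarwal, Assadi and Khanna [4] proved that the gap is $n^{1/R}$ up to logarithmic factors. Ghuge, Gupta and Nagarajan [5] sharpened the upper bound to $O(n^{1/R}\log n)$. Their benchmark covers with certainty, so these theorems do not apply verbatim here. We borrow two ideas from [4]: oversampling what an adaptive solution would use, and a hierarchy with one more level than there are rounds. *We show that Gaussian errors change the exponent from $1/R$ to $\Theta(1/R^4)$.*

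**Decision trees.** Our upper bound needs a concentration lemma for query probabilities. Its variance estimate adapts the argument of Schramm and Steif [7]. Related bounds, with losses depending on the number of queries, appear in [8, 9]. The loss in our version depends only on $\log n$ and the number of batches.

### 1.2 Summary of Contributions

In the model of Section 2, we prove the following.

1) For one round, the worst-case loss is $n^{1/2+o(1)}$, and we give the exact exponent for every increase of the radius. The hard instances also show that the constant $\sqrt2$ of [1] cannot be lowered by any one-round rule.

2) For every fixed $R$, there are high-dimensional windows on which $R$ rounds cost $n^{1/(128R^4)}$ times as much as $R+1$ rounds.

3) With buffered readings, $R$ rounds always suffice to come within a factor $n^{O(1/R^4)}$ of the benchmark. In dimension $o(\log n)$, one round comes within $n^{o(1)}$.

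**Roadmap.** Section 2 gives the model, Section 3 the lower bounds, and Section 4 the samplers. Section 5 concludes. **All proofs are in Appendix A.**

## 2 Background and Formulation

### 2.1 Background on Predictive Coreset Construction

A *window* consists of predictions $\hat x_1,\dots,\hat x_n\in\mathbb R^d$ and a radius $\delta>0$. The true samples are $x_i=\hat x_i+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\sigma^2I)$. We rescale so that $\sigma=1$, write $\Phi,\phi$ for the standard normal CDF and density, and put
$$\ell:=\sqrt{2\ln n}.$$

Let $\chi$ be the $(1-\epsilon)^{1/n}$-quantile of $\|\xi_i\|$. The algorithm of [1] skips a sample if its prediction is within $\delta_0=\delta-\chi$ of a previously collected sample, or within $\delta_1=\delta-\sqrt2\chi$ of a scheduled prediction. By [1, Theorem 4.1], all samples are then within $\delta$ of their representatives with probability at least $1-\epsilon$. We consider one window, with no initial samples and no weight bound ($\kappa=\infty$, as in the main experiments of [1]).

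### 2.2 Problem: Sampling with Few Rounds

A *sampler* is a randomized procedure that collects a set $S$ of samples and assigns each skipped sample a representative in $S$. An *$R$-round sampler* requests $R$ batches, each depending on the values in earlier batches. Any sample may be requested in any round, so readings are buffered for the duration of the window.

A skipped sample *fails* at radius $\delta$ if it is farther than $\delta$ from its representative, or if $S$ is empty. The sampler *succeeds* if no sample fails. Its *cost* is $\mathbb E|S|$, and its *risk* is the expected number of failures. The algorithm of [1] uses one round. Each of its samples fails with probability at most $1-(1-\epsilon)^{1/n}$, so its risk is at most $\ln\frac1{1-\epsilon}$.

**Definition 1.** Let $\beta_R(\alpha)$ be the infimum of the $\beta\ge0$ with the following property. For all large $n$, every window in every dimension, and every sampler $\pi$ with $\mathrm{risk}_\delta(\pi)\le1$, some $R$-round sampler $\pi'$ has
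$$\mathrm{cost}(\pi')\le n^\beta\,\mathrm{cost}(\pi),\qquad \mathrm{risk}_{\delta+\alpha\ell}(\pi')\le\mathrm{risk}_\delta(\pi)+o(1),$$
where $o(1)$ is uniform over windows and samplers.

## 3 Theoretical Foundation

### 3.1 Lower Bound for One Round

For $0\le\alpha\le\sqrt2-1$, let $s_\alpha\in[0,1/\sqrt2]$ be the solution of
$$s+\sqrt{1-s^2}=\sqrt2-\alpha.$$

**Theorem 3.1.** Fix $0\le\alpha<\sqrt2-1$ and $0<s<s_\alpha$. For all large $n$, there is a window in dimension $O(s^2\ln n)$ on which:

1. a two-round sampler has cost at most $3n^{1-s^2}$ and risk $o(1)$ at radius $\delta$;
2. every one-round sampler that succeeds at radius $\delta+\alpha\ell$ with probability at least $1/2$ has cost at least $n/5$.

*Remark:* The window is a union of stars. The hubs cover all predictions with a margin that can be made arbitrarily close to $\sqrt2\ell$, yet one round must collect a constant fraction of the samples. For fixed $\epsilon$, this dimension gives $\chi=(1+O(s)+o(1))\ell$. Letting $s\to0$ shows that no constant smaller than $\sqrt2$ can be used in $\delta_1$.

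### 3.2 Lower Bound for Multiple Rounds

**Theorem 3.2.** Fix $R\ge1$ and $0\le\alpha\le1/(256R^3)$. For all large $n$, there is a window in sufficiently high dimension on which:

1. an $(R+1)$-round sampler $\pi$ has risk $o(1)$ at radius $\delta$;
2. every $R$-round sampler that succeeds at radius $\delta+\alpha\ell$ with probability at least $1/2$ has cost at least $n^{1/(128R^4)}\,\mathrm{cost}(\pi)$.

*Remark:* In both theorems the cheap sampler needs no buffer if the samples arrive in order of depth. The lower bounds hold even with a buffer.

## 4 Algorithm Design

### 4.1 Reduction to Hitting Targets

Let $q(r)=\Pr\{\|v+\xi_1\|>\delta\}$ for $\|v\|=r$, and let $\psi=\Phi^{-1}\circ q$. The function $\psi$ is increasing. It is also 1-Lipschitz: by the Neyman–Pearson lemma, translating a set by $v$ changes $\Phi^{-1}$ of its Gaussian measure by at most $\|v\|$. Define
$$\psi_{ij}=\psi(\|x_j-\hat x_i\|)\ \ (j\ne i),\qquad\psi_{ii}=-\infty,\qquad\Psi_i(S)=\min_{j\in S}\psi_{ij}.$$

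Given everything a sampler has seen, the skipped errors are still independent standard Gaussians. The best representative of $i$ is thus the collected sample nearest to $\hat x_i$, and $i$ then fails with probability $\Phi(\Psi_i(S))$. We use this assignment in all upper bounds.

A *target* is a pair $e=(i,w)$ with $w\in\mathbb R$. Sample $j$ *hits* $e$ if $\psi_{ij}\le w$, and $p_j(e)$ denotes the probability of this event. For $j\ne i$, it means that $x_j$ lies in a certain ball around $\hat x_i$, possibly empty. A set *misses* $e$ if none of its members hits $e$. If $m_\pi(e)$ is the probability that the set collected by $\pi$ misses $e$, then
$$\mathrm{risk}_\delta(\pi)=\sum_i\int m_\pi(i,w)\,\phi(w)\,dw.\tag{1}$$

### 4.2 Sampling by Speculation

Suppose that a procedure reads sample $j$ with probability $z_j$. *Speculation with factor $G$* requests a batch $B$ that contains each $j$ independently with probability $\min\{1,Gz_j\}$. Call $j$ *heavy* if $z_j\ge1/G$ and *light* otherwise, and let $\mu(e)=\sum_{j\text{ light}}z_jp_j(e)$. Whether a sample is read is independent of its own value, so
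$$\Pr\{B\text{ misses }e\}\le \exp(-G\mu),\qquad\Pr\{\text{the procedure hits }e\text{ with a light sample}\}\le\mu.\tag{2}$$
For $G\ge3$, the smaller of these two bounds is at most $(\ln G)/G$.

Repeated speculation gives the exponent $1/R$. To do better, we show the procedure a perturbed copy of the values just collected, and keep only the reads that it makes with substantial probability despite the perturbation. These reads are polynomially fewer, so the next round can afford a larger factor. The savings compound across rounds.

A *strategy* adaptively reads a set $S$ and then names a *reserve* $T$ of samples, without reading them. A *plan* is a strategy whose reading is deterministic and takes $D=\lceil\ln\ln n\rceil$ batches, called stages. Lemma A.2 extracts a plan from any strategy.

A *$\lambda$-copy* of a set of values replaces each error $\xi_j$, independently, by either $Z_j$ or $\sqrt{1-\lambda}\,\xi_j+\sqrt\lambda Z_j$, with probability $1/2$ each. The $Z_j$ are fresh standard Gaussian vectors.

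**Algorithm 1: One Phase of Accelerated Speculation**

*Input:* a sampler $\pi$ on the uncollected samples, constants $\beta,\Delta\in(0,1]$, and an integer $r$.

1. Create a root node with *level* $s=\sqrt\beta$. It holds the plan extracted from $\pi$, viewed as a strategy with empty reserve.
2. In round $t+1$, for $t=0,\dots,r$, every node of depth $t$ does the following, where $s$ is its level.
   - Request a batch $B$ by speculating on its plan with factor $n^{s^2}$. Also request $\lceil\ln^2n\rceil$ independent draws from the distribution of the plan's reserve.
   - If $t<r$, let $X$ be the values on $B$. Create one child for each $u=s,2s,4s,\dots$, up to and including the first $u\ge2$.
   - With $\lambda(u)=\Delta/(\Delta+4u)$, give child $u$ the level $s\sqrt{1+\lambda(u)/2}$. Extract its plan from this strategy on the samples not yet shown to it: draw a $\lambda(u)$-copy $X'$ of $X$, and run the parent's plan with $X'$ in place of $X$.

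A node is shown only the batches $B$ of its ancestors. A sample requested twice is collected once. The shape of the tree and its levels do not depend on $n$ or on the data.

### 4.3 Performance Analysis

**Theorem 4.1.** For $0\le\alpha\le\sqrt2-1$ and $t=\sqrt2-\alpha$,
$$\beta_1(\alpha)=s_\alpha^2=\frac{1-t\sqrt{2-t^2}}2.$$
In particular, $\beta_1(0)=1/2$, and $\beta_1(\alpha)=0$ exactly when $\alpha\ge\sqrt2-1$.

*Remark:* For fixed $\epsilon$, as $d/\ln n\to0$, the critical increase $(\sqrt2-1)\ell$ agrees asymptotically with the difference $\delta_0-\delta_1$ in [1].

**Theorem 4.2.** For every fixed $R\ge1$,
$$\frac1{128R^4}\le\beta_R(0)\le\min\left\{\frac1R,\Big(\frac{1352}R\Big)^4\right\}.$$

**Theorem 4.3.** If $d=o(\ln n)$, then for every sampler $\pi$ of risk at most $1$, some one-round sampler has cost at most $n^{o(1)}\mathrm{cost}(\pi)$ and risk at most $\mathrm{risk}_\delta(\pi)+o(1)$ at the same radius.

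*Remark:* Theorem 4.3 shows that the logarithmic dimension in Theorem 3.1 is necessary. Our samplers use conditional probabilities of the benchmark $\pi$, and we make no claim about computing them efficiently. The constants in Theorem 4.2 are not optimized.

## 5 Conclusion

Under Gaussian prediction errors and unbounded weights, scheduling a window in one step costs a worst-case factor $n^{1/2+o(1)}$. With buffered readings, $R$ rounds reduce this to $n^{\Theta(1/R^4)}$. In dimension $o(\log n)$, no polynomial saving is available from extra rounds. The exact exponents for $R\ge2$, efficient samplers, and finite weight bounds remain open.

## References

[1] C.-C. Chiu, T. Nguyen, T. He, S. Wang, B.-S. Kim, K.-I. Kim. Active learning for WBAN-based health monitoring. MobiHoc 2024. arXiv:2408.02849.

[2] O. Sener, S. Savarese. Active learning for convolutional neural networks: A core-set approach. ICLR 2018.

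[3] M. Goemans, J. Vondrák. Stochastic covering and adaptivity. LATIN 2006.

[4] A. Agarwal, S. Assadi, S. Khanna. Stochastic submodular cover with limited adaptivity. SODA 2019.

[5] R. Ghuge, A. Gupta, V. Nagarajan. The power of adaptivity for stochastic submodular cover. ICML 2021.

[6] S. Guha, K. Munagala. Adaptive uncertainty resolution in Bayesian combinatorial optimization problems. arXiv:0812.1012.

[7] O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. Ann. of Math. 171, 2010.

[8] C. Beck, R. Impagliazzo, S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. FOCS 2012.

[9] Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724.

[10] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

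[11] E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.

[12] D. Freedman. On tail probabilities for martingales. Ann. Probab. 3, 1975.

## A Appendix

### A.1 Tools

We use the following results. The first three concern the standard Gaussian measure in any dimension.

- **Isoperimetry** [10]. The closed $t$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+t)$.
- **Concentration** [10]. A 1-Lipschitz function $F$ has variance at most $1$, and $\Pr\{F\ge\mathbb EF+t\}\le e^{-t^2/2}$.
- **Hypercontractivity** [11]. If $U_\rho F(\xi)=\mathbb E_ZF(\rho\xi+\sqrt{1-\rho^2}Z)$, then $\|U_\rho F\|_2\le\|F\|_{1+\rho^2}$.
- **Freedman's inequality** [12]. Suppose a martingale has increments bounded by $b$ and total conditional variance at most $v$. It ever rises by $a$ with probability at most $\exp(-a^2/(2v+2ab))$.

For bounded $x\ge0$ we have $\Phi(-x\ell)=n^{-x^2-o(1)}$. A convex set at distance $x\ell$ from the origin has measure at most $n^{-x^2}$.

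We write $a\lesssim b$ for $a\le n^{o(1)}b$, and call $n^{-\omega(1)}$ *negligible*. Both are uniform over windows, targets and strategies. A sampler of risk at most $1$ has cost at least $1-1/n$.

### A.2 Proofs of the Lower Bounds

**Proof of Theorem 3.1.** Choose $t$ with $s+\sqrt{1-s^2}<t<\sqrt2-\alpha$, large enough that $t'=t+\alpha$ satisfies $t'^2>5/3$. Let $M=\lceil n^{s^2}\rceil$. Random sign vectors give unit vectors $v_1,\dots,v_M$ in dimension $O(\ln M)$ with pairwise inner products at most $1/4$.

A star has a hub prediction $\hat x_h$ and leaf predictions $\hat x_h+\Lambda v_k$. Place $\lfloor n/(M+1)\rfloor$ stars, and at most $M$ isolated samples, at mutual distances at least $10\Lambda$. Let $\delta=\Lambda+t\ell$. The leaves of a star are at least $\sqrt{3/2}\,\Lambda$ apart. Taking $\Lambda$ large, we may therefore assume the following outside an event of probability $n^{-2}$:

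- only a hub and one of its leaves can be within $\delta+\alpha\ell$ of each other;
- for $\tau\in\{t,t'\}$, leaf $k$ is within $\Lambda+\tau\ell$ of its hub exactly when $\langle\xi_k-\xi_h,v_k\rangle\le\tau\ell$.

*Two rounds.* Collect the hubs and isolated samples, and then every leaf with $-\langle\xi_h,v_k\rangle>s\ell$. The cost is at most $3n^{1-s^2}$. A leaf fails only if two independent standard normals satisfy $Z_1\le s\ell$ and $Z_1+Z_2>t\ell$. Since $t>2s$, the closest point of this region to the origin is $(s,t-s)\ell$. The risk is at most $n^{1-s^2-(t-s)^2}+1/n=o(1)$.

*One round.* A given leaf has $\langle\xi_k-\xi_h,v_k\rangle>t'\ell$ with probability $p=n^{-t'^2/2-o(1)}$. For two leaves of one star, the sum of these variables has variance at most $5$. Both events thus occur with probability at most $n^{-4t'^2/5}=o(p/M)$.

By Bonferroni's inequality, in a star with $k$ skipped leaves one of these events occurs with probability at least $kp/2$. Stars are independent. A batch of size at most $n/2$ skips at least $n/3$ leaves, so it succeeds with probability at most $e^{-np/6}+n^{-2}=o(1)$. Hence $|S|>n/2$ with probability at least $1/2-o(1)$. ∎

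**Proof of Theorem 3.2.** Put
$$u=\frac1{8R^2},\quad\zeta=2Ru^2,\quad s=u-\zeta,\quad t=\sqrt3+s+\frac\zeta4,\quad M=\lceil n^{s^2}\rceil.$$
Note that $\alpha\le\zeta/8$. Arrange the samples into $K=\Theta(n/M^R)$ complete $M$-ary trees with depths $0,\dots,R$, leaving $O(M^R)=o(K)$ isolated samples. Let $A_{ij}=1$ if one of $i,j$ is a proper ancestor of the other, and $A_{ij}=0$ otherwise.

*Embedding.* Choose predictions with the positive definite Gram matrix $d^{3/4}(nI+A)$, and set
$$\delta^2=2d+2d^{3/4}(n-1)+t\ell\sqrt{2d}.$$
Let $g_j=(\|\xi_j\|^2-d)/\sqrt{2d}$. As $d\to\infty$ with $n$ fixed, for $a\in\{0,\alpha\}$ and $i\ne j$,
$$\frac{\|x_i-x_j\|^2-(\delta+a\ell)^2}{\sqrt{2d}}=\sqrt2d^{1/4}(1-A_{ij})+g_j+\frac{\|\xi_i\|^2-d-2\langle\xi_i,\xi_j\rangle}{\sqrt{2d}}-(t+2a)\ell+o_P(1).$$
Here $g_j$ tends to $\mathcal N(0,1)$. Given $\xi_j$, the fraction on the right tends to $\mathcal N(0,3)$. So a skipped $i$ assigned to $j$ fails with conditional probability
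$$\Phi\big((g_j-(t+2a)\ell)/\sqrt3\big)\ \text{ if }A_{ij}=1,\qquad1\ \text{ otherwise},\tag{3}$$
up to an error that tends to zero in probability. Fix $d$ so large that all these errors are at most $n^{-3}$ with probability $1-n^{-3}$, and that the CDF of $g_j$ is within $n^{-3}$ of $\Phi$.

*$R+1$ rounds.* Collect the roots and isolated samples. In each later round, collect the children of every newly collected node with $g_j>s\ell$. Since $M\Pr\{g_j>s\ell\}\le1$ for large $n$, the cost is at most $(R+2)K$. Every skipped node has a collected ancestor with $g_j\le s\ell$. By (3) and $t-s>\sqrt3$, the risk is $o(1)$.

*$R$ rounds.* Call a node *bad* if $g_j>u\ell$. This has probability $p=n^{-u^2+o(1)}$, and $Mp\le1$. Call a leaf *exposed* if all its $R$ proper ancestors are bad. The number of exposed leaves has mean $N=K(Mp)^R=n^{1-\zeta/2+o(1)}$ and variance at most $M^RN=o(N^2)$. So it exceeds $N/2$ with probability $1-o(1)$.

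We have $(t+2\alpha-u)/\sqrt3\le1-\zeta/(2\sqrt3)$ and $\zeta\le1/32$. By (3), a skipped exposed leaf fails with probability at least $n^{-1+0.55\zeta}$, whatever its representative. These failures are independent given the sampler's transcript and all non-leaf values. Skipping $N/4$ exposed leaves therefore causes a failure with probability $1-o(1)$.

It remains to count collected exposed leaves. Let $v_0,\dots,v_R$ be the path to one of them, and let $\tau_j\in\{1,\dots,R,\infty\}$ be the round in which $v_j$ is collected. Since $\tau_R\le R$, some $j\ge1$ has $\tau_{j-1}\ge\tau_j$. Take the largest such $j$, and charge the leaf to $v_j$. Then $\tau_j<\dots<\tau_R$, so $v_j$ is requested at a time when all of $v_{j-1},\dots,v_{R-1}$ are unseen.

These $R-j+1$ nodes must all be bad. Each request at depth $j$ thus receives conditional expected charge at most $M^{R-j}p^{R-j+1}\le p$. The expected number of collected exposed leaves is at most $p$ times the cost.

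If the cost is at most $N/(16p)$, Markov's inequality bounds the success probability by $1/4+o(1)$. So the cost exceeds
$$\frac N{16p}=K\,n^{u^2-R(u^2-s^2)+o(1)}.$$
Finally, $R(u^2-s^2)<2Ru\zeta=u^2/2=1/(128R^4)$. ∎

### A.3 Proofs of the One-Round Upper Bounds

**Proof of Theorem 4.1.** Theorem 3.1 gives the lower bound. For the upper bound, fix $s_\alpha<s_0<s_1$ and let $f=\Phi(-s_1\ell)$. Speculate on $\pi$ with $G=(\ln n)^2/f=n^{s_1^2+o(1)}$. Let $H\subseteq B$ be the heavy set.

Fix $i\notin H$. Write $m_B,m_H,m_\pi$ for the probabilities of missing $(i,w)$, and $\rho_i$ for the $i$-th term of (1).

Call $w$ *easy* if $\mu(i,w)\ge f$. By (2), $m_B$ is negligible at and above any easy $w$, and $m_B\le m_H\le m_\pi+f$ at every other $w$. Let $w^*=-x\ell\in[-\infty,\infty]$ be the infimum of the $w$ that are easy or satisfy $m_H(w)\le\Phi(-s_0\ell)$. Below $w^*$ we have $m_\pi\ge\Phi(-s_0\ell)-f$. Hence, with $x_+=\max\{x,0\}$,
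$$\rho_i\ge n^{-s_0^2-x_+^2-o(1)}\qquad\text{if }x\le2.\tag{4}$$

For nonempty $H$, the function $\Psi_i(H)$ is 1-Lipschitz in the errors. So above $w^*$, isoperimetry gives $m_B(w)\le\Phi(-s_0\ell-(w-w^*))$, up to a negligible term. Thus, for every $w$ and up to a negligible term,
$$m_B(w)\le m_\pi(w)+\Pr\{Z_1>s_1\ell,\ Z_1>s_0\ell+w-w^*\}.$$

By isoperimetry again, $i$ fails at radius $\delta+\alpha\ell$ with probability at most $\mathbb E\Phi(\Psi_i(B)-\alpha\ell)=\mathbb E\,m_B(\alpha\ell-Z_2)$. Since $m_\pi$ is nonincreasing, this is at most $\rho_i+n^{-I(x)}$ plus a negligible term, where
$$I(x)=\min\{z_1^2+z_2^2:\ z_1\ge s_1,\ z_1+z_2\ge s_0+x+\alpha\}.$$

We claim that $I(x)\ge\min\{1,s_0^2+x_+^2\}+\eta$ for a constant $\eta>0$. For $x\le0$ we have $I\ge s_1^2$, and for $x\ge2$ we have $I\ge2$. On $[0,2]$, compactness reduces the claim to a strict inequality at each point.

Suppose then that a feasible $z$ has norm $\varrho$ with $\varrho^2\le\min\{1,s_0^2+x^2\}$. It satisfies $z_1>s_0$ and
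$$z_1+z_2\ge s_0+\sqrt{\varrho^2-s_0^2}+\alpha.$$
If $s_0\ge\varrho/\sqrt2$, this is impossible, because $y+\sqrt{\varrho^2-y^2}$ strictly decreases on $[s_0,\varrho]$. Otherwise $s_0<1/\sqrt2$, and
$$s_0+\alpha\le\sqrt2\varrho-\sqrt{\varrho^2-s_0^2}\le\sqrt2-\sqrt{1-s_0^2},$$
because the middle expression increases for $\varrho\ge\sqrt2s_0$. This contradicts $s_0>s_\alpha$.

The claim and (4) give $n^{-I(x)}\lesssim n^{-\eta}(\rho_i+1/n)$. Sum over $i$, and let $s_1\downarrow s_\alpha$. ∎

**Proof of Theorem 4.3.** Fix $\eta\in(0,1)$. With probability at least $1-n^{-3}$, all errors have norm at most $3\ell$. Choose as *centers* a maximal $\varrho$-separated set of predictions, where $\varrho=\delta/2$ if $\delta\ge12\ell$ and $\varrho=\eta\ell/2$ otherwise.

By comparing volumes, a ball of radius $\delta+8\ell$ contains at most $O(1/\eta)^d=n^{o(1)}$ centers. When the errors are bounded as above, each center that does not fail under $\pi$ is within $\delta+6\ell$ of a collected sample's prediction. So the number of centers is $\lesssim\mathrm{cost}(\pi)$. If $\delta\ge12\ell$, collecting the centers suffices.

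Otherwise, group the samples into cells by nearest center. Let $z_Q$ be the expected number of samples collected by $\pi$ with predictions within $8\ell$ of the center of cell $Q$. Collect $1+\lceil n^{\eta^2}z_Q\ln^3n\rceil$ samples of $Q$, or all of $Q$ if it is smaller. Also collect every sample that $\pi$ collects with probability at least $1/\ln n$. The cost is $\lesssim n^{\eta^2}\mathrm{cost}(\pi)$.

Consider a skipped $i\in Q$ and a target $(i,w)$. If its ball has radius at least $4\ell$, we miss it with probability at most $n^{-3}$. Otherwise, let $p_0$ be the Gaussian measure of that ball when centered at the origin. Then $p_j\le p_0$ for all $j\ne i$. Pairing each point of the ball with its reflection shows that $p_j\ge e^{-\|\hat x_j-\hat x_i\|^2/2}p_0\ge n^{-\eta^2}p_0$ for $j\in Q$.

If $z_Qp_0\ge1/\ln n$, our miss probability is negligible. If not, $m_\pi(i,w)\ge1-3/\ln n$. In all cases we miss with probability at most $(1+o(1))m_\pi(i,w)+n^{-3}$. Apply (1), and let $\eta\to0$ slowly. ∎

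### A.4 Supporting Lemmas for Algorithm 1

Let $L=n^{1/\sqrt D}=n^{o(1)}$. For $e=(i,w)$, put $e^+=(i,w+\Delta\ell)$. Since $\psi$ is 1-Lipschitz, the ball of $e^+$ contains the $\Delta\ell$-neighborhood of the ball of $e$.

The *weight* of a set $T$ is $p_e(T)=\sum_{j\in T}p_j(e)$, and $T$ *secures* $e$ if its weight is at least $\ln n$. A strategy *loses* $e$ if $S$ misses $e$ and its reserve does not secure $e$.

**Lemma A.1.** A fixed set $B$ misses $e^+$ with probability at most $n^{-\Delta^2p_e(B)/4}$.

*Proof.* By independence, it suffices to treat one sample with $p=p_j(e)=\Phi(a)\in(0,1)$. Let $y=\Delta\ell/2$, so that $y^2/2=(\Delta^2/4)\ln n$. Isoperimetry gives $p_j(e^+)\ge\Phi(a+2y)$. If $a\ge-y$, the miss probability is at most $e^{-y^2/2}$. Otherwise $p_j(e^+)\ge\Phi(a+y)\ge e^{y^2/2}p\ge py^2/2$. In both cases the miss probability is at most $e^{-py^2/2}$. ∎

**Lemma A.2 (Extracting a plan).** For every strategy $(S,T)$ acting on values $Y$, there is a plan $(S',T')$ such that:

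(a) $\Pr\{j\in S'\}\le L^6\,\mathbb E[\Pr\{j\in S\mid Y\}^2]\le L^6\Pr\{j\in S\}$;

(b) $\mathbb E|T'|\lesssim\mathbb E|S|+\mathbb E|T|$;

(c) for every target $e$ and every event $\mathcal A$ of probability at least $1/L$ determined by the strategy's coins, the plan loses $e$ with probability at most $2\Pr\{\text{the strategy loses }e\mid\mathcal A\}$, plus a negligible term.

*Proof.* Let $\mathcal H_l$ consist of the values the plan has read before stage $l$. In stage $l$, speculate with factor $L^3$ on the probabilities $z_j=\Pr\{j\in S\mid\mathcal H_l\}$ of the unread samples. Read only the heavy samples, and put the selected light samples in $T'$. Also add to $T'$ a total of $\lceil L^2\rceil$ independent draws from the law of $T$ given $\mathcal H_l$.

Part (b) is immediate. Sample $j$ is read only if the martingale $\Pr\{j\in S\mid\mathcal H_l\}$ reaches $L^{-3}$. Doob's inequality for its square gives (a).

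For (c), call stage $l$

- *doubtful* if the strategy loses $e$ with probability at least $1/2$ given $\mathcal A$ and $\mathcal H_l$;
- *easy* if $\mu(e)\ge L^{-2}$ or $\Pr\{T\text{ secures }e\mid\mathcal H_l\}\ge1/(4L)$;
- *open* if it is neither, and nothing read earlier hits $e$.

The event $\mathcal A$ is independent of $Y$. By Doob's inequality, a doubtful stage occurs with probability at most $2\Pr\{\text{the strategy loses }e\mid\mathcal A\}$. By Chernoff's bound, an easy stage makes $T'$ secure $e$ except with negligible probability.

Let $h_l$ be the probability, given $\mathcal H_l$, that $S$ hits $e$ with a sample the plan has not yet read. At an open stage, $h_l\ge1/(2L)-1/(4L)=1/(4L)$, while (2) gives $\mathbb E[h_{l+1}\mid\mathcal H_l]<L^{-2}$. So the next stage is open with probability at most $4/L$. All stages are open with probability at most $(4/L)^{D-1}$, which is negligible. If the plan loses $e$, every stage is of one of the three kinds, and (c) follows. ∎

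The next lemma says that the values of rarely read samples cannot make any such sample likely to be read.

**Lemma A.3.** Split the values on which a plan acts into $X$, on a fixed set $B$, and $Y$, on the rest. Suppose that $\Pr\{j\in S\}\le f$ for all $j\notin B$. Then, except with negligible probability, $\Pr\{j\in S\mid Y\}\le(\ln n)^{3D}f$ for all $j\notin B$.

*Proof.* For $j\notin B$, let $F_{j,l}$ indicate that $j$ is read in the first $l$ stages. Put $\theta_l=(\ln n)^{3l}f$. Reveal the values in $Y$ in uniformly random order, and follow the conditional means of all the $F_{j,l}$. Stop when one of these martingales exceeds its threshold $\theta_l$.

Condition on a history before the stop, and fix $F=F_{j,l}$ with $l\ge1$. Let $U$ be the set of unrevealed indices outside $B$, and let $J\subseteq U$ be those read in the first $l-1$ stages. For $a\in U$, put $g_a=\mathbb E[F\mid x_a]-\mathbb EF$.

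Neither $\mathbf 1\{a\in J\}$ nor $F\mathbf 1\{a\notin J\}$ depends on $x_a$, and $\Pr\{a\in J\}\le\theta_{l-1}$. Hence $|g_a|\le\theta_{l-1}$, and
$$W:=\sum_{a\in U}\mathbb Eg_a^2=\mathbb E\Big[F\sum_{a\in J}g_a\Big]\le\Big(\mathbb EF\cdot\sum_{a\in U}\Pr\{a\in J\}\,\mathbb Eg_a^2\Big)^{1/2}\le\sqrt{\theta_l\theta_{l-1}W}.$$
The first inequality is Cauchy–Schwarz, using that the $g_a$ are martingale differences in the order in which the plan reads them. So $W\le\theta_l\theta_{l-1}$.

The next increment of our martingale is $g_a$ for a uniform $a\in U$, and has variance $W/|U|$. The total conditional variance is thus at most $\theta_l\theta_{l-1}(1+\ln n)$. The martingale starts below $\theta_l/2$. By Freedman's inequality, it causes the stop with probability at most $\exp(-\ln^3n/(12+8\ln n))$. Take a union bound over $j$ and $l$. ∎

Call the values $X$ on $B$ *$u$-stable* for $e$ if, given $X$, a $\lambda(u)$-copy of $X$ misses $e$ with probability at least $1/L$.

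**Lemma A.4.** For a fixed set $B$ and a constant $u>0$,
$$\Pr\{B\text{ misses }e^+\text{ and }X\text{ is not }u\text{-stable}\}\lesssim n^{-u^2}.$$

*Proof.* We may assume that $i\notin B$ and, by Lemma A.1, that $p_e(B)\le D$. Let $a_j$ be the probability, given $\xi_j$, that the copy of $j$ hits $e$. The $a_j\in[0,1]$ are independent, with means $p_j(e)$. For $y=\frac12\ln L$, Chernoff's bound gives $\Pr\{\sum a_j>y\}\le(3D/y)^y$, which is negligible. If $\sum a_j\le y$ and every $a_j\le3/4$, then $\prod(1-a_j)\ge e^{-2y}=1/L$, so $X$ is stable.

If $p_j(e)\le1/2$, then $a_j\le3/4$ always, because the copy is fresh with probability $1/2$. At most $2D$ samples remain. Fix one, and write
$$v=\hat x_j-\hat x_i,\quad F=\|v+\xi_j\|,\quad A^2=\mathbb EF^2=\|v\|^2+d,\quad\lambda=\lambda(u),\quad\rho=\sqrt{1-\lambda}.$$
Since $\mathrm{Var}\,F\le1$, we have $A-1\le\mathbb EF\le A$, and Chebyshev's inequality gives $\Pr\{F\le A-3\}\le1/4$. The radius $b$ of the ball of $e$ is therefore at least $A-3$. If $j$ misses $e^+$, then $F>b+\Delta\ell\ge A$.

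Given $\xi_j$, the variable $\|v+\rho\xi_j+\sqrt\lambda Z_j\|$ has mean square $M^2=\|v+\rho\xi_j\|^2+\lambda d$. By the same argument, it exceeds $M-3$ with probability at least $3/4$. So $M\ge b+3$ implies $a_j\le5/8$.

Expanding the squares gives
$$F^2-M^2=\lambda(F^2-A^2)-2\rho(1-\rho)\langle v,\xi_j\rangle.$$
Except with probability $3n^{-u^2}$, we have $F\le A+u\ell$ and $|\langle v,\xi_j\rangle|\le\|v\|u\ell$. Using $\|v\|\le A\le F$ and $2\rho(1-\rho)\le\lambda$, we obtain $F^2-M^2\le3\lambda u\ell F$. Hence $F-M\le3\lambda u\ell\le\frac34\Delta\ell$, and $M\ge b+3$ for large $n$. ∎

**Lemma A.5.** Let $h$ be the minimum of $\frac14\sum_{t<r}u_t^2$ over the root-to-leaf paths $(u_0,\dots,u_{r-1})$ of Algorithm 1, and let $c=\mathrm{cost}(\pi)+1$. The phase has cost $\lesssim n^\beta c$. For every target $e$, it misses $e^+$ with probability $\lesssim m_\pi(e)+n^{-\min\{h,4\}}$.

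*Proof.* The tree has constant size. Given what a node has been shown, the values on which its plan acts have their original independent laws.

*Cost.* Condition on a node's plan $(S,T)$ and batch $B$, and let $s$ be its level. Every $j\notin B$ is read with probability at most $n^{-s^2}$. Averaging a function over a $\lambda$-copy amounts to applying $U_{\sqrt{1-\lambda}}$ followed by a mixture of conditional expectations. So for an indicator function of $X$ with mean $a$, hypercontractivity bounds the second moment of this average by $a^{2/(2-\lambda)}\le a^{1+\lambda/2}$.

Apply this for each fixed $Y$. By Lemmas A.2(a) and A.3, a child's plan satisfies, on average over $X$,
$$\Pr\{j\in S'\}\le L^6\,\mathbb E\big[\Pr\{j\in S\mid Y\}^{1+\lambda/2}\big]\lesssim n^{-s^2\lambda/2}\Pr\{j\in S\}+n^{-\omega(1)}.$$
By induction and Lemma A.2(b), a node of level $s$ has $\mathbb E|S|\lesssim n^{\beta-s^2}c$ and $\mathbb E|T|\lesssim c$. It therefore requests $\lesssim n^\beta c$ samples in expectation.

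*Miss probability.* Fix $e$, and walk down from the root as long as the current batch misses $e^+$. At each step, enter the child with the smallest $u$ for which $X$ is $u$-stable. By Lemma A.4, the walk gets stuck for lack of such a child with probability $\lesssim n^{-4}$.

Call a node *easy* if its reserve secures $e$ with probability at least $1/3$, *doubtful* if its plan loses $e$ with probability at least $1/3$, and *open* otherwise.

If the walk visits an easy node, the collected set secures $e$ except with negligible probability. Then the samples first collected in some round have weight at least $(\ln n)/(r+1)$. They were requested before their values were seen, so by Lemma A.1 the probability that this happens and they miss $e^+$ is negligible.

Next consider doubtful nodes. When the walk enters a child, the event $\mathcal A$ that $X'$ misses $e$ has probability at least $1/L$ given $X$. If $\mathcal A$ holds and the child's strategy loses $e$, then the parent's plan loses $e$ on $(X',Y)$. This pair has the same law as $(X,Y)$. By Lemma A.2(c),
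$$\mathbb E\big[\mathbf 1\{\text{child entered}\}\cdot\Pr\{\text{child's plan loses }e\}\big]\le2L\Pr\{\text{parent's plan loses }e\}+n^{-\omega(1)}.$$
The root's plan loses $e$ with probability at most $2m_\pi(e)+n^{-\omega(1)}$. By Markov's inequality, the walk visits a doubtful node with probability $\lesssim m_\pi(e)+n^{-4}$.

It remains to bound the probability of visiting $r+1$ open nodes. From a node of level $s$, the walk enters a child $u>s$ with conditional probability $\lesssim n^{-u^2/4}$, by Lemma A.4 applied to $u/2$.

If the child $u=s$ is open, then $\sum_j\Pr\{j\in S'\}p_j(e)\ge1/3$. Every sample outside $B$ is light, so by Lemma A.2(a) this sum has mean at most $L^6\mu(e)$. With $G=n^{s^2}$, the walk enters this child and finds it open with probability at most
$$\min\{\exp(-G\mu),\,3L^6\mu\}\lesssim n^{-s^2}.$$
Multiplying along each path and summing over paths gives $\lesssim n^{-h}$. ∎

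### A.5 Proof of Theorem 4.2

Theorem 3.2 gives the lower bound. For the upper bound, let $\pi$ have risk at most $1$, and put $N=2^k$ and $\beta=N^{-4}$.

*Phases.* For $g=1,\dots,k$, run Algorithm 1 with
$$a=2^g,\qquad b=k-g+1,\qquad\Delta=\Delta_g=a^{-3},\qquad r=168ab.$$
Its input is $\pi$ with all previously collected values filled in. The expected cost of this input is at most $\mathrm{cost}(\pi)$.

We claim that $h\ge21\Delta$. Otherwise some path has $\sum u_t^2<84a^{-3}$. Fewer than $84a$ of its steps have $u_t>a^{-2}$, so more than $84ab$ have $u_t\le a^{-2}$. Each of the latter has $\lambda\ge1/(5a)$. At the last of them, the parent's level $s$ satisfies
$$s^2\ge\beta\Big(1+\frac1{10a}\Big)^{84ab}\ge2^{8b-4k}>a^{-4}.$$
This contradicts $s\le u_t\le a^{-2}$.

Let $m_g$ and $\mathcal R_g$ be our miss probabilities and risk after $g$ phases, so $\mathcal R_0=n$. If $e^+$ is still missed when a phase starts, no filled-in value hits $e$. The input then misses $e$ exactly when $\pi$ does. Averaging Lemma A.5 over these histories gives
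$$m_g(e^+)\lesssim m_\pi(e)+n^{-21\Delta}m_{g-1}(e^+).$$

For $w\ge-\ell$, we have $\phi(w)\le n^{3\Delta}\phi(w-\Delta\ell)$. The range $w<-\ell$ contributes at most $n\Phi(-\ell)\le1$ to (1). Integrating therefore yields
$$\mathcal R_g\lesssim n^{3\Delta_g}+n^{-21\Delta_g}\mathcal R_{g-1}.$$
Since $\Delta_g=8^{-g}$, induction gives $\mathcal R_g\lesssim n^{3\Delta_g}$. In particular, $\mathcal R_k\lesssim n^{3N\beta}$.

*Final rounds.* Run $r'=3N+1$ further rounds. In each, speculate with factor $G=n^\beta$ on $\pi$, conditioned on all values collected so far. Each round costs at most $n^\beta\mathrm{cost}(\pi)$.

Call a history *open* for $e$ if we still miss $e$ and $\pi$ hits $e$ with conditional probability at least $1/\ln n$. By (2) and Markov's inequality, a history that misses $e$ is followed by an open one with probability at most $(\ln n)(\ln G)/G$.

If we miss $e$ at the end, then either all $r'$ new histories are open, or the martingale $\Pr\{\pi\text{ misses }e\mid\text{history}\}$ exceeds $1-1/\ln n$ at some time. By Doob's inequality and (1), the final risk is at most
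$$\frac{\mathrm{risk}_\delta(\pi)}{1-1/\ln n}+n^{-r'\beta+o(1)}\mathcal R_k\le\mathrm{risk}_\delta(\pi)+o(1).$$

*Number of rounds.* The total cost is $\lesssim n^\beta\mathrm{cost}(\pi)$, and the number of rounds is
$$\sum_{g=1}^k\big(168\cdot2^g(k-g+1)+1\big)+3N+1\le676N.$$
For $R\ge1352$, take the largest $N=2^k$ with $676N\le R$. Then $N>R/1352$, so $\beta_R(0)\le(1352/R)^4$.

Using only the final rounds, with $r'=R$, initial risk $n$ and any $\beta>1/R$, gives $\beta_R(0)\le1/R$. This also covers $R<1352$. ∎
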